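# Dependent random vectors with independent center-outward ranks and signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two continuous random variables are independent as soon as their ranks in a sample of size four are. This paper asks which sample size plays that role for the center-outward ranks and signs of random vectors. None does. For every $N$ there is an invertible map $H$ such that $X$ and $Y=H(X)$ are both standard Gaussian in the plane, while their ranks and signs are exactly independent at each sample size from $4$ to $N$. More generally, once one vector has dimension at least two, the joint laws of the ranks at these sample sizes can be prescribed freely near their null values. A related effect survives in large samples. We construct dependent laws along which the center-outward distance covariance has a limit that is stochastically smaller than its null limit. The consistent test of Shi, Drton and Han then has asymptotic power below its level, which is impossible for two real variables.

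## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample from the law of $(X,Y)\in\mathbb R^p\times\mathbb R^q$. We study what the ranks of such a sample can reveal about the hypothesis
$$H_0:\ X\text{ is independent of }Y.$$

For $p=q=1$ there is an exact answer. Hoeffding (1948) proved that $H_0$ holds if the two rank vectors are independent for some $n\ge5$. Four observations already suffice (Yanagimoto, 1970; Král' and Pikhurko, 2013). Moreover, Hoeffding's $D$, the $R$ of Blum et al. (1961) and the $\tau^*$ of Bergsma and Dassios (2014) are means of rank statistics that are nonnegative and vanish only under $H_0$. The null law of the ranks thus lies on the boundary of the set of their possible laws. The dimension of that set was found by Garbe et al. (2023).

In higher dimensions, Shi et al. (2022a) and Deb and Sen (2023) obtained distribution-free consistent tests by applying distance covariance to ranks defined through optimal transport. Later work gave power and efficiency against contiguous alternatives (Shi et al., 2022b; Deb et al., 2021). Ghosh et al. (2026) found that a related two-sample test can have power close to its level when the dimension is large. None of this shows whether Hoeffding's theorem extends, although the statistic of Shi et al. (2022a) estimates a multiple of $R$ when $p=q=1$. We therefore ask: *can dependence make center-outward ranks look exactly as independent as they do under $H_0$, or even more so?*

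Both can happen. Theorem 3.1 shows that the null law is an *interior* point of the set of possible laws of the ranks, jointly for any finite range of sample sizes. When $p,q\ge2$, this remains true with prescribed margins and with $Y$ an invertible function of $X$. Theorem 3.2 shows that, in fixed dimension, dependence can keep the power of the test of Shi et al. (2022a) a fixed amount below its level as $n\to\infty$. We know of no earlier result of either kind.

Some of our tools are borrowed. Perturbation families with a Jacobian of full rank are standard in the study of pattern densities (Garbe et al., 2023). The passage to invertible maps uses the shuffles of Mikusiński et al. (1992). Averaging half-space discrepancies through Crofton's formula follows Alexander (1990).

Section 2 gives background, Section 3 states the results, and Section 4 presents the lemmas behind them. Proofs are in the appendix.

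**Notation.** The symmetric group is $\mathfrak S_n$, and $\gamma_k$ is the cycle $(1\,2\cdots k)$. The space of real functions on $\mathfrak S_n$ with sum zero is $\mathcal V_n$. The imaginary unit is $\mathsf i$, and $c,C$ are positive constants that may change between appearances.

## 2 Center-outward ranks and signs

Let $\mathcal P_d$ consist of the laws on $\mathbb R^d$ whose density is bounded and bounded away from zero on compact sets. Let $U_d$ be the law on the unit ball with independent uniform radius and direction. For a law in $\mathcal P_d$, the center-outward distribution function $F_\pm$ is the gradient of a convex function that pushes it forward to $U_d$.

**Definition 2.1.** A *grid* is a list of $n$ distinct points. For $d\ge2$, write $n=n_Rn_S+n_0$ with $n_0<\min(n_R,n_S)$ and take distinct unit vectors $r_1,\dots,r_{n_S}$. The *standard grid* consists of the points $jr_k/(n_R+1)$, $1\le j\le n_R$, and $n_0$ points of norm at most $1/(2n_R+2)$. In limits, $n_R,n_S\to\infty$ and the empirical law of the $r_k$ tends to the uniform law on the sphere. For $d=1$, the standard grid consists of $\pm j/(n_R+1)$, $1\le j\le n_R=\lfloor n/2\rfloor$, together with $0$ if $n$ is odd.

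We keep the $n_0$ extra points distinct, as in Shi et al. (2022b). A standard grid is non-collinear once $d\ge2$ and $n_S\ge3$.

**Definition 2.2.** Fix grids $g=g^{(n)}$ in $\mathbb R^p$ and $h=h^{(n)}$ in $\mathbb R^q$. A permutation $\sigma$ is *optimal* at $x\in(\mathbb R^p)^n$ if it maximizes $\sum_i\langle x_i,g_{\sigma(i)}\rangle$. It is unique off finitely many *tie hyperplanes*, and is then written $\sigma(x)$. Define $\tau(y)$ from $h$ in the same way. For a sample from $P$, the ranks and signs are encoded by
$$u_i=g_{\sigma(i)},\qquad v_i=h_{\tau(i)},$$
and $\Pi_n(P)$ denotes the law of $\pi=\tau\sigma^{-1}$.

Optimality is unaffected by a common translation or positive dilation of the $x_i$. By exchangeability, $P(\sigma=s,\tau=t)=\Pi_n(P)(ts^{-1})/n!$. Hence $(u_i)_i$ and $(v_i)_i$ are independent exactly when $\Pi_n(P)$ is uniform. A *rank statistic* is a function of $\pi$.

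Let $U,U'\sim U_p$ be independent. There is a map $\phi$ from the closed unit ball to a separable Hilbert space with
$$\langle\phi(u),\phi(u')\rangle=-\|u-u'\|+E\|u-U\|+E\|u'-U\|-E\|U-U'\|$$
(Lyons, 2013). It is bounded and continuous, and $E\phi(U)=0$. Define $\psi$ likewise from $V\sim U_q$. Let $\lambda_j$ and $\lambda_k'$ be the covariance eigenvalues of $\phi(U)$ and $\psi(V)$, in decreasing order, and put $\Lambda=\sum_{j,k}\lambda_j\lambda'_k$.

The statistic $\widehat M_n$ of Shi et al. (2022a) is $n$ times the unbiased sample distance covariance of the pairs $(u_i,v_i)$. For standard grids and margins in $\mathcal P_p$ and $\mathcal P_q$, their Theorem 3.1 gives, under $H_0$,
$$\widehat M_n\xrightarrow{d}\sum_{j,k}\lambda_j\lambda'_kZ_{jk}^2-\Lambda,\tag{2.1}$$
where the $Z_{jk}$ are independent standard Gaussian. Their test rejects when $\widehat M_n$ exceeds the $(1-\alpha)$-quantile $Q_{1-\alpha}$ of this limit. We also use the Glivenko–Cantelli theorem of Hallin et al. (2021): for a fixed $P_Y\in\mathcal P_q$,
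$$\max_i\|v_i-F_{Y,\pm}(Y_i)\|\to0\quad\text{almost surely}.\tag{2.2}$$

## 3 Dependence that the ranks conceal

### 3.1 Fixed sample sizes

**Theorem 3.1 (Prescribing the law of the ranks).** Fix $N\ge4$ and grids $g^{(n)},h^{(n)}$, $4\le n\le N$, with each $g^{(n)}$ non-collinear. Let $P_X\in\mathcal P_p$, $P_Y\in\mathcal P_q$ and $0<\epsilon<1$. There is $\delta>0$ such that the following holds for all laws $\nu_n$ on $\mathfrak S_n$ with $\|\nu_n-1/n!\|_\infty\le\delta$.

(i) Some non-product law $P$ with second margin $P_Y$ satisfies
$$\Pi_n(P)=\nu_n\quad(4\le n\le N),\qquad\Big|\frac{dP}{d(P_X\times P_Y)}-1\Big|\le\epsilon.$$

(ii) If each $h^{(n)}$ is also non-collinear, $P$ can be chosen with first margin $P_X$.

(iii) In case (ii), the equations $\Pi_n(P)=\nu_n$ are also solved by the law of $(X,H(X))$, where $X\sim P_X$, $H(X)\sim P_Y$, and $H$ is a Borel bijection between sets of full measure.

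Taking every $\nu_n$ uniform answers the first half of our question.

**Corollary 3.1.** For such grids there is a dependent law, with margins in $\mathcal P_p$ and $\mathcal P_q$, whose center-outward ranks and signs are exactly independent at all sample sizes $4,\dots,N$.

**Remark 3.1.** The law depends on $N$, so there is no conflict with consistency. The corollary rules out any rank statistic whose mean, like $D$, $R$ or $\tau^*$, vanishes if and only if $H_0$ holds. There is a second contrast with the univariate case, where $\Pi_N(P)$ determines $\Pi_n(P)$ for all $n<N$. Here these laws satisfy no relation near the null. The power of any nonconstant rank test can be placed above, at or below its size, separately for each $n$.

### 3.2 Large samples

The radius $\delta$ may be very small, so Theorem 3.1 says nothing about limiting power. For that we use standard grids, and assume that the directions of the grid for $X$ satisfy
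$$\Omega_n:=\frac1{n_S}\sum_{k,k'}\min\Big\{1,\frac1{n_R\|r_k-r_{k'}\|}\Big\}=o(n_R^{1/4}).\tag{3.1}$$
Equally spaced directions in the plane have $\Omega_n\le1+Cn_S(\log n)/n_R$. Independent uniform directions satisfy the same bound in expectation for every $p\ge2$. Thus (3.1) holds for the balanced choice $n_R\asymp n_S$, in probability in the random case.

Let $\bar\lambda_1\ge\bar\lambda_2\ge\cdots$ be the covariance eigenvalues of $E[\phi(U)\mid\langle e,U\rangle]$. They do not depend on the unit vector $e$.

**Theorem 3.2 (A limit below the null limit).** Let $p\ge2$, $q\ge1$ and $P_Y\in\mathcal P_q$, and assume (3.1). There are absolutely continuous non-product laws $P_n$, with nondegenerate Gaussian first margin and second margin $P_Y$, under which
$$\widehat M_n\xrightarrow{d}\sum_{j,k}\bar\lambda_j\lambda'_kZ_{jk}^2-\Lambda.$$
Consequently, $\lim_nP_n(\widehat M_n>Q_{1-\alpha})<\alpha$ for every $\alpha\in(0,1)$.

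**Remark 3.2.** The loss can be large. Let $U''$ be a conditionally independent copy of $U$ given $(\langle e,U\rangle,\|U\|)$. Then
$$\sum_j\lambda_j=E\|U-U'\|,\qquad\sum_j\bar\lambda_j\le E\|U-U'\|-E\|U-U''\|.$$
As $p\to\infty$, the two expectations tend to $\{\sqrt2+\log(1+\sqrt2)\}/3$ and $1/\sqrt2$, so eventually $\sum_j\lambda_j>13\sum_j\bar\lambda_j$. A nonnegative quadratic form in centered Gaussians with mean one exceeds $x\ge1.54$ with probability at most $P(\chi_1^2\ge x)$ (Székely and Bakirov, 2003). For all large $p$, the limiting power is therefore below $0.0004$ whenever $Q_{1-\alpha}\ge0$.

Nothing of this kind occurs for two real variables.

**Proposition 3.1.** If $p=q=1$, then $\liminf_nP_n(\widehat M_n>Q_{1-\alpha})\ge\alpha$ for every sequence of laws $P_n$ with continuous margins.

The Gaussian margins in Theorem 3.2 become increasingly ill-conditioned. We do not know whether the effect can occur with both margins fixed.

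## 4 Theoretical analysis

### 4.1 Ties along long cycles

On the line, a generic tie involves two observations. In the plane it can involve all of them.

**Lemma 4.1.** A non-collinear grid with $n\ge4$ can be numbered so that:

(a) at some $x$, the optimal permutations are exactly $\mathrm{id}$ and $\gamma_n$;

(b) for some $x_1,\dots,x_n,x_n'$, they are exactly $\mathrm{id}$ and $\gamma_{n-1}$ at $(x_1,\dots,x_n)$, while only $\gamma_n$ is optimal at $(x_1,\dots,x_{n-1},x_n')$.

These two cycles generate $\mathfrak S_n$, because $\gamma_n\gamma_{n-1}^{-1}=(1\ n)$. We shall make the resolution of such ties depend on the $Y_i$. The next lemma shows that this gives enough freedom.

**Lemma 4.2.** Let $n\ge4$, $k\in\{n-1,n\}$, and let $Y_1,\dots,Y_n$ be independent with law $P_Y\in\mathcal P_q$. For nonzero $b_1,\dots,b_k\in C_c^\infty(\mathbb R^q)$, put
$$w(\pi)=E\Big[1\{\tau(Y_1,\dots,Y_n)=\pi\}\prod_{i\le k}b_i(Y_i)\Big].$$
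The span of these functions contains $\mathcal V_n$. If $h$ is non-collinear, this remains true when all $b_i$ are required to have mean zero.

Rapid oscillations in $x$ single out one tie hyperplane, through the following form of a classical expansion.

**Lemma 4.3.** Let $\Psi:\mathbb R^m\to\mathbb R$ be constant on the chambers of a finite arrangement of hyperplanes through the origin, and let $\xi\ne0$. Let $A$ be real and of class $C_c^1$ on lines parallel to $\xi$, with $A$ and $\partial_\xi A$ integrable. Then
$$\lim_{K\to\infty}K\int\Psi(x)A(x)e^{\mathsf iK\langle\xi,x\rangle}dx=\frac{\mathsf i}{\|\xi\|}\int_{\xi^\perp}[\Psi](z)A(z)\,dz,$$
where $[\Psi](z)=\lim_{s\downarrow0}\{\Psi(z+s\xi)-\Psi(z-s\xi)\}$.

### 4.2 Thin slabs of the grid

Theorem 3.2 exploits the regularity of the grid. When $X$ is concentrated near a line, observations that are close along the line fill a thin slab of the grid. A sum over such a slab fluctuates less than a sum over a random subset. We let $Y$ depend on the slab.

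Fix a small $\eta>0$ and put $K=\lceil(n_R+1)^{3/4}\rceil$. Choose a partition $G_1,\dots,G_L$ of $\mathbb R^q$ into $L\ge2$ sets of equal probability such that, with $V=F_{Y,\pm}(Y)$ and $\psi_l=E[\psi(V)\mid Y\in G_l]$,
$$\sum_lE\big[\|\psi(V)-\psi_l\|^2;\,Y\in G_l\big]\le\eta.\tag{4.1}$$
This is possible because $P_Y$ has no atoms. Note that $\sum_l\psi_l=0$.

A random *design* consists of three independent choices.

1. A uniform unit vector $e\in\mathbb R^p$.
2. A uniform $\zeta\in(0,1)$. The points $(j+\zeta)/K$ cut $(0,1)$ into intervals $I_j$, with left endpoints $t_j$. An interval is *active* if it lies in $[\eta,\frac12-\eta]\cup[\frac12+\eta,1-\eta]$. Each active interval is split into $L$ equal *blocks*.
3. For each active interval, an independent uniform assignment of the labels $1,\dots,L$ to its blocks, one label each.

Given the design, let $T$ be uniform on $(0,1)$. Its label $\ell$ is that of its block, or is drawn uniformly if $T$ lies in no block. Draw $Y$ from $P_Y(\cdot\mid G_\ell)$. Then $Y\sim P_Y$, and $Y$ is independent of the left endpoint $T^*$ of the interval containing $T$.

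For a sample $T_1,\dots,T_n$, let $u_i$ be the grid point whose rank under $\langle e,\cdot\rangle$ equals the rank of $T_i$. For a block $B$, put
$$N_B=\#\{i:T_i\in B\},\qquad\Phi_B=\sum_{i:T_i\in B}\phi(u_i).$$
Let $m_e(t)$ be the conditional mean of $\phi(U)$ given that $\langle e,U\rangle$ equals its $t$-quantile. We use a bounded version that is continuous on $(0,1)\setminus\{\frac12\}$.

**Lemma 4.4.** Under (3.1), there are vectors $\phi_j$, depending neither on the labels nor on the $Y_i$, such that
$$\max_{j\text{ active}}\|\phi_j-m_e(t_j)\|\to0,\qquad\frac1n\sum_{j\text{ active}}\sum_{B\subset I_j}\|\Phi_B-N_B\phi_j\|^2\to0$$
in probability, jointly over the design and the sample.

## A Proofs

### A.1 Proofs for Section 3

#### A.1.1 Proof of Theorem 3.1

**Step I: a family of laws.** Fix $n$ and number $g^{(n)}$ as in Lemma 4.1. For $k\in\{n-1,n\}$ and $w$ as in Lemma 4.2, put
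$$v(\pi)=w(\pi)-w(\pi\gamma_k).$$
In case (ii), use only $b_i$ with mean zero. These $v$ span $\mathcal V_n$. Indeed, if $\varphi$ is orthogonal to all of them, then $\varphi-\varphi(\cdot\,\gamma_k^{-1})\in\mathcal V_n$ is orthogonal to $\mathcal V_n$. It vanishes for both $k$, so $\varphi$ is constant. Select a basis among the $v$.

For a basis vector with data $k,b_1,\dots,b_k$, put $\xi_i=g_i-g_{\gamma_k(i)}$ and
$$\mathcal H=\Big\{x\in(\mathbb R^p)^k:\sum_{i\le k}\langle\xi_i,x_i\rangle=0\Big\}.$$
The sum is the advantage of $\mathrm{id}$ over $\gamma_k$, and $\mathcal H$ is invariant under common translations and dilations. We attach one or two *groups* to the basis vector. A group consists of $(\xi_i,b_i)_{i\le k}$ and a product $O$ of $k$ open balls that meets $\mathcal H$.

If $k=n$, there is one group. Its $O$ surrounds the point of Lemma 4.1(a), and is so small that only $\mathrm{id}$ and $\gamma_n$ can be optimal on it.

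If $k=n-1$, start from Lemma 4.1(b). After moving $(x_1,\dots,x_k)$ slightly within $\mathcal H$, choose $O$ around it and balls $B\ni x_n$, $B'\ni x_n'$ such that:

- only $\mathrm{id}$ and $\gamma_k$ can be optimal on $O\times B$, and only $\gamma_n$ on $O\times B'$;
- if $k\ge4$, no tie hyperplane of $g^{(k)}$ other than $\mathcal H$ meets $O$.

Form two groups, using the images of $O$ under $x\mapsto\lambda(x-x_n)$ and $x\mapsto\lambda(x-x_n')$. Take $\lambda$ so large that the respective images of $B$ and $B'$ have $P_X$-probability at least $1-\eta$. The number $\eta$ is fixed in Step III.

Do this for every $n\le N$. Index the groups by $s$ and their members by $a=(s,i)$. In each group choose centers $(z_{s,i})_i\in O\cap\mathcal H$. For a generic choice, all $z_a$ are distinct, and every integer vector $m$ with $\sum_a|m_a|\le N$ satisfies
$$\sum_am_a\langle\xi_a,z_a\rangle=0\ \Longrightarrow\ m\text{ is constant on each group}.\tag{A.1}$$
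Indeed, if $m$ is not constant on a group, then $(m_i\xi_i)_i$ is not normal to that group's $\mathcal H$.

Take smooth $\chi_a\ge0$ with $\chi_a(z_a)>0$, supported in small disjoint balls around the $z_a$, within the corresponding factors of $O$. By averaging a smaller bump in the direction $\xi_a$ over one period of $e^{\mathsf iK_0\langle\xi_a,\cdot\rangle}$, with $K_0$ large, we arrange that
$$\int\chi_a(x)e^{\mathsf iK\langle\xi_a,x\rangle}dx=0\qquad(K=K_0,2K_0,\dots).$$
Only these $K$ are used. For $\theta=(\theta_s)_s$ and a small fixed $t>0$, put
$$f_a(x)=\begin{cases}\theta_s\chi_a(x)\sin(K\langle\xi_a,x\rangle),&a=(s,1),\\ t\chi_a(x)\cos(K\langle\xi_a,x\rangle),&a=(s,i),\ i\ge2.\end{cases}$$
With $f$ the density of $P_X$, define
$$P_{K,\theta}(dx,dy)=\Big\{f(x)+\sum_af_a(x)b_a(y)\Big\}dx\,P_Y(dy).$$
For small $t$ and $\|\theta\|$, uniformly in $K$, this is a probability law satisfying the density bound in (i). Its second margin is $P_Y$, and in case (ii) its first margin is $P_X$. It is not a product, because the conditional law of $Y$ equals $P_Y$ off the bumps and differs from $P_Y$ wherever some $f_a\neq0$.

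**Step II: expansion.** The map
$$F_K(\theta)=K\big(\Pi_n(P_{K,\theta})-1/n!\big)_{4\le n\le N}\in\mathcal V:=\bigoplus_n\mathcal V_n$$
is a polynomial of degree at most $N$. Expand the product measure, and write sines and cosines as exponentials. The $(n,\pi)$ coordinate of $F_K$ is then a finite sum, over nonempty $J\subset\{1,\dots,n\}$, members $a_j$ and signs $\varepsilon_j$ for $j\in J$, of multiples of
$$K\int\Psi(x)\prod_{j\in J}\chi_{a_j}(x_j)e^{\mathsf iK\varepsilon_j\langle\xi_{a_j},x_j\rangle}\prod_{j\notin J}f(x_j)\,dx.\tag{A.2}$$
Here $\Psi(x)=E[1\{\tau=\pi\sigma(x)\}\prod_{j\in J}b_{a_j}(Y_j)]$, with independent $Y_j\sim P_Y$. The multiplier has a factor $t/2$ for each cosine and $\varepsilon_j\theta_s/(2\mathsf i)$ for each sine.

By Lemma 4.3, (A.2) has a purely imaginary limit. So $F_K$ converges coefficientwise to a polynomial $F$. Terms without a sine have real multipliers and $F_K(0)$ is real, whence $F(0)=0$.

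The limit of (A.2) is nonzero only if the total phase vanishes somewhere on the support. For small enough bumps, (A.1) then forces $m_a=\sum_{j:a_j=a}\varepsilon_j$ to be constant on each group.

Consider such a term contributing to $\partial_sF(0)$, where group $s$ has $k$ members. It contains exactly one sine. Hence $m\equiv1$ or $m\equiv-1$ on group $s$, and $m=0$ elsewhere. In particular $|J|\in\{k,k+2,\dots\}$.

The size-$n$ component of $\partial_sF(0)$ therefore vanishes for $n<k$. For $n\in\{k,k+1\}$, each member of the group occurs once, all with the same sign. The $n!$ placements of the members contribute equally, and the two signs combine into a sine. By Lemma 4.3, the $(n,\pi)$ coordinate is
$$\frac{n!\,(t/2)^{k-1}}{\|\xi\|}\int_{\mathcal H\times(\mathbb R^p)^{n-k}}[\Psi]\prod_{i\le k}\chi_{s,i}(x_i)\prod_{i>k}f(x_i)\,dx,\tag{A.3}$$
where $\xi=(\xi_1,\dots,\xi_k)$.

**Step III: the derivative is onto.** Let $d_s$ be $\partial_sF(0)$ divided by the positive number $(t/2)^{k-1}\|\xi\|^{-1}\int_{\mathcal H}\prod_i\chi_{s,i}$. Let $v$ be a basis vector of $\mathcal V_n$. Where $\sigma$ passes from $\gamma_k$ to $\mathrm{id}$, the jump $[\Psi]$ equals $v(\pi)$.

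If $v$ has one group $s$, then $d_s$ vanishes at sizes below $n$ and equals $n!\,v$ at size $n$.

If $v$ has two groups $s,s'$, then $d_s$ and $d_{s'}$ vanish at sizes below $n-1$. At size $n-1$, if it is in the range, the jump in (A.3) is constant on $O\cap\mathcal H$ and invariant under translation and dilation. So $d_s$ and $d_{s'}$ agree there. At size $n$ they equal $n!\,v+O(\eta)$ and $O(\eta)$, with constants depending only on $n$ and the $b_i$. Thus $d_s-d_{s'}$ vanishes at sizes below $n$ and equals $n!\,v+O(\eta)$ at size $n$.

For small $\eta$, these vectors form a block triangular basis of $\mathcal V$. Hence $DF(0)$ is onto.

**Step IV: exact solutions.** Restrict $\theta$ to a subspace on which $\mathsf J=DF(0)$ is a bijection onto $\mathcal V$. Choose a small $\rho$ such that $\|\mathsf J^{-1}F(\theta)-\theta\|\le\rho/4$ for $\|\theta\|\le\rho$. Then fix $K$ such that $\|\mathsf J^{-1}(F_K-F)\|\le\rho/8$ on this ball.

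Let $\widetilde F$ be any continuous map into $\mathcal V$ with $\|\mathsf J^{-1}(\widetilde F-F_K)\|\le\rho/8$ on the ball. For $\|z\|\le\rho/2$, the map $\theta\mapsto\theta+z-\mathsf J^{-1}\widetilde F(\theta)$ sends the ball into itself. Brouwer's theorem gives a $\theta$ with $\widetilde F(\theta)=\mathsf Jz$. The choice $\widetilde F=F_K$ proves (i) and (ii).

**Step V: invertible maps.** Identify both marginal probability spaces with $[0,1]$, modulo null sets. Then $P_{K,\theta}$ becomes a measure $C_\theta$ with uniform margins. Let $c_{ij}(\theta)$ be its masses on the squares of side $1/M$.

Cut the $i$th interval of the first axis into consecutive pieces of lengths $c_{i1},\dots,c_{iM}$. Cut the $j$th interval of the second axis into pieces of lengths $c_{1j},\dots,c_{Mj}$. Translating each piece to its counterpart defines a measure-preserving bijection. Its graph carries a measure $C_\theta^M$ with the same masses $c_{ij}(\theta)$, and this measure is weakly continuous in $\theta$.

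Each coordinate of $\Pi_n(C)$ is a finite sum of integrals $\int1_A(x)1_B(y)\,dC^{\otimes n}$ with $A,B\subset[0,1]^n$. Approximating the indicators in $L^1$ by continuous $[0,1]$-valued functions gives an error that is uniform over all $C$ with uniform margins. Hence $\Pi_n(C^M_\theta)$ is continuous in $\theta$ and converges uniformly to $\Pi_n(C_\theta)$ as $M\to\infty$. For large $M$, Step IV applies to $\widetilde F(\theta)=K(\Pi_n(C_\theta^M)-1/n!)_n$, proving (iii). ∎

#### A.1.2 Proof of Theorem 3.2

**Step I: a Hilbert norm.** Let $\bar\phi,\bar\psi$ be the grid averages of $\phi,\psi$. Both tend to zero. Put
$$S=n^{-1/2}\sum_i(\phi(u_i)-\bar\phi)\otimes(\psi(v_i)-\bar\psi).$$
For the distance matrices $a,b$ of the $u_i$ and $v_i$, with all sums taken over off-diagonal entries,
$$(n-3)\widehat M_n=\sum_{i\ne j}a_{ij}b_{ij}-\frac2{n-2}\sum_ia_{i+}b_{i+}+\frac{a_{++}b_{++}}{(n-1)(n-2)}.$$
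This expression is unchanged by adding terms $\alpha_i+\alpha_j$ to $a_{ij}$ or $b_{ij}$. We may thus replace $a$ and $b$ by minus the Gram matrices of the centered features. Their full row sums vanish, so
$$\widehat M_n=\frac n{n-3}\|S\|^2-\frac1n\sum_i\|\phi(u_i)-\bar\phi\|^2\|\psi(v_i)-\bar\psi\|^2+O(1/n).\tag{A.4}$$

The squared distance covariance of the empirical law of $(u_i,v_i)$ is $\|S\|^2/n$. Distance covariance vanishes only for product laws (Székely et al., 2007). If $S=O_P(1)$, compactness therefore shows that this empirical law tends to $U_p\times U_q$ in probability. In that case $\widehat M_n=\|S\|^2-\Lambda+o_P(1)$.

**Step II: replacing the $v_i$.** Use the construction of Section 4.2, including its $u_i$, and average over the design. Let $\widehat\psi_l$ be the mean of $\psi(v_i)$ over observations with label $l$. By (2.2), $\widehat\psi_l\to\psi_l$ in probability. Put
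$$S'=n^{-1/2}\sum_i(\phi(u_i)-\bar\phi)\otimes(\psi(v_i)-\widehat\psi_{\ell_i}),\qquad W_l=n^{-1/2}\sum_i\Big(1\{\ell_i=l\}-\frac1L\Big)\phi(u_i).$$
The label counts are $n/L+O_P(\sqrt n)$ and $\bar\phi\to0$, so
$$S=S'+\sum_l(W_l+o_P(1))\otimes\widehat\psi_l.\tag{A.5}$$
Condition on the design, the $T_i$, the labels, and the set of $Y$-values carrying each label. The $v_i$ are then shuffled uniformly and independently within labels. The variance formula for linear permutation statistics bounds the conditional mean of $\|S'\|^2$ by $Cn^{-1}\sum_i\|\psi(v_i)-\widehat\psi_{\ell_i}\|^2$. By (2.2) and (4.1), $\limsup E\|S'\|^2\le C\eta$, with $C$ absolute.

**Step III: replacing the $u_i$.** Consider
$$n^{-1/2}\sum_i\{\phi(u_i)-m_e(T_i^*)\}\otimes\psi_{\ell_i}.$$
Observations outside the blocks have independent uniform labels. Their contribution has second moment at most $C\eta+o(1)$, again with $C$ absolute. Because $\sum_l\psi_l=0$, the remaining contribution is $n^{-1/2}\sum_Ba_B\otimes\psi_{\ell(B)}$, where for $B\subset I_j$
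$$a_B=\Phi_B-N_B\phi_j+\Big(N_B-\frac n{KL}\Big)\{\phi_j-m_e(t_j)\}.$$
Under the random assignment of labels, different intervals contribute independent centered terms. The conditional second moment is thus at most $C_Ln^{-1}\sum_B\|a_B\|^2$. This tends to zero in probability, by Lemma 4.4 and the bound $E\sum_B(N_B-n/(KL))^2\le n$.

The same argument with $1\{\ell=l\}-1/L$ in place of $\psi_\ell$ gives $W_l=O_P(1)$. Now put
$$S_0=n^{-1/2}\sum_im_e(T^*_i)\otimes\psi(F_{Y,\pm}(Y_i)).$$
Combining these bounds with (A.5) and (4.1) yields
$$\limsup_nP(\|S-S_0\|>\eta^{1/4})\le C\eta^{1/2}.$$

**Step IV: fixing the designs.** By Fubini's theorem and a diagonal argument with $\eta\to0$, there is a deterministic sequence of designs along which $S-S_0\to0$ in probability. We may take each $\langle e,\cdot\rangle$ to be injective on the grid.

For a fixed design, $T^*$ is independent of $Y$ and lies within $1/K$ of a uniform variable. The function $m_e$ is bounded and almost everywhere continuous, and the law of $\|S_0\|$ does not depend on $e$. The Hilbert space central limit theorem gives $\|S_0\|^2\xrightarrow{d}\sum_{j,k}\bar\lambda_j\lambda_k'Z_{jk}^2$.

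Let $z(T)$ be the standard normal quantile of $T$. Set $X=z(T)e+\epsilon_nW$, with $W$ an independent standard Gaussian vector in $e^\perp$. For $\epsilon_n=0$, the unique optimal assignment is $X_i\mapsto u_i$. For small enough $\epsilon_n>0$, this remains true with probability at least $1-1/n$. The law $P_n$ of $(X,Y)$ has the required properties, and Step I gives the limit.

Conditioning decreases the covariance operator, so $\bar\lambda_j\le\lambda_j$. At least one inequality is strict, because $\phi$ is injective and $U$ is not a function of $\langle e,U\rangle$. Lowering a coefficient in (2.1) strictly lowers the probability of exceeding $Q_{1-\alpha}$, as one sees by conditioning on the other $Z_{jk}$. ∎

#### A.1.3 Proof of Proposition 3.1

Take the margins uniform, with copula $C_n$. Let $H_n,F_n,G_n$ be the joint and marginal empirical distribution functions, and let $\|\cdot\|_n$ be the norm of $L^2(dF_n\,dG_n)$. Write
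$$\Delta_n=\sqrt n(H_n-F_nG_n)=d_n+\mathbb B_n,\qquad d_n(s,t)=\sqrt n\{C_n(s,t)-st\}.$$
Then $\|\mathbb B_n\|_\infty=O_P(1)$. Since $|u-u'|=\int(1\{u\le s\}-1\{u'\le s\})^2ds$ and grid points are at least $2/(n+2)$ apart,
$$\|S\|^2\ge16\{n/(n+2)\}^2\|\Delta_n\|_n^2.$$
For bounded $a$, a variance computation gives
$$\int a\,dF_n\,dG_n=\int a+O_P(n^{-1/2}\|a\|_2)+O(\|a\|_\infty/n).\tag{A.6}$$

Argue along subsequences. If $\|d_n\|_2\to\infty$, then (A.6) with $a=d_n^2\le n$ gives $\|d_n\|_n^2=\|d_n\|_2^2+O_P(1+\|d_n\|_2)$. By (A.4), the power tends to one.

Otherwise we may assume $d_n\to d$ weakly in $L^2$. Then $C_n(s,t)\to st$ uniformly, so the average subtracted in (A.4) tends to $\Lambda$. By the uniform Donsker property of quadrants (van der Vaart and Wellner, 1996, Section 2.8), $\mathbb B_n$ converges to its null limit $\mathbb B$. This is a centered Gaussian process with $16\|\mathbb B\|_2^2-\Lambda$ distributed as the limit in (2.1).

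Let $\mathsf P$ be the orthogonal projection onto a finite-dimensional space of continuous functions. By (A.6) and Bessel's inequality, $\|\Delta_n\|_n$ is bounded below by variables converging in law to $\|\mathsf P(d+\mathbb B)\|_2$. By Anderson's (1955) inequality, the latter is stochastically at least $\|\mathsf P\mathbb B\|_2$. Letting $\mathsf P$ increase to the identity finishes the proof. ∎

### A.2 Proofs for Section 4

#### A.2.1 Proof of Lemma 4.1

A generic linear map to $\mathbb R^2$ keeps the grid points distinct and non-collinear. Lifting the $x_i$ by its adjoint reduces the claim to $p=2$.

Some extreme point can be removed without leaving a collinear set. Otherwise a fourth point would lie on all three lines determined by three extreme points. Call the removable point $g_n$. Translate the grid, which does not affect optimality, so that the origin is interior to the convex hull of the other points and lies on no line through two grid points. Number the points counterclockwise, ending with $g_n$, and put $e_j=g_j/\|g_j\|$.

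For $k\in\{n-1,n\}$, the polygon with vertices $e_1,\dots,e_k$ contains the origin in its interior. Let $\langle x_i,\cdot\rangle=1$ be the line through its edge $[e_i,e_{\gamma_k(i)}]$. For $i,j\le k$ we have $\langle x_i,g_j\rangle\le\|g_j\|$, with equality exactly when $j\in\{i,\gamma_k(i)\}$. So the best permutations of $\{1,\dots,k\}$ are exactly $\mathrm{id}$ and $\gamma_k$. This proves (a).

For (b), let $k=n-1$. Take $x_n$ to be a large multiple of a vector whose inner product with the grid is maximized only at $g_n$. This forces $\sigma(n)=n$ and gives the first assertion.

Next take $x_n'=e_1$, and let $\nu(g)=\max_{i<n}\langle x_i,g\rangle\ge\|g\|$ be the gauge of the polygon. Equality in $\langle x_i,g_j\rangle\le\nu(g_j)$ holds exactly for $j\in\{i,i+1\}$ if $i\le n-2$, and for $j\in\{n-1,n,1\}$ if $i=n-1$. Equality in $\langle x_n',g_j\rangle\le\nu(g_j)$ holds only for $j=1$. Hence $\gamma_n$ alone attains the upper bound $\sum_j\nu(g_j)$. ∎

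#### A.2.2 Proof of Lemma 4.2

Call $y$ *regular* if it has a unique optimal permutation. Let $y$ be regular. If $k=n-1$, translate it so that $y_n=0$. For $i\le k$, let $b_i$ be a smooth probability density with respect to $P_Y$, supported in the unit ball around $\lambda y_i$. By dilation invariance, $w$ tends to the point mass $\delta_{\tau(y)}$ as $\lambda\to\infty$. The span is finite-dimensional, hence closed, and the first claim follows.

Differences of two such densities have mean zero. Suppose that $y_i^+\ne y_i^-$ and that all $2^n$ corners $y^\varepsilon=(y_i^{\varepsilon_i})_i$ are regular. By multilinearity, the span for centered $b_i$ contains
$$\sum_{\varepsilon\in\{\pm1\}^n}\varepsilon_1\cdots\varepsilon_n\,\delta_{\tau(y^\varepsilon)}.\tag{A.7}$$
When $k=n-1$, this follows by treating the two values of $y_n$ separately and subtracting.

Apply Lemma 4.1 to $h$, taking $y$ from (a) with $m=n$, or from (b) with $m=n-1$. For $i\le m$, put $\zeta_i=h_i-h_{\gamma_m(i)}$ and
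$$y_i^+=y_i+s\zeta_i/\|\zeta_i\|^2,\qquad y_i^-=y_i-ns\zeta_i/\|\zeta_i\|^2,$$
with $s>0$ small. In case (b), let $y_n^+=y_n$ and $y_n^-=y_n'$. The corners containing $y_n'$ then all give $\gamma_n$, and cancel in (A.7).

Among the remaining corners, the one with all signs positive gives $\mathrm{id}$, and the others give $\gamma_m$. So (A.7) equals $\delta_{\mathrm{id}}-\delta_{\gamma_m}$. Permuting the $n$ pairs $y_i^\pm$ yields $\delta_\pi-\delta_{\gamma_m\pi}$ for every $\pi$. These vectors span $\mathcal V_n$. ∎

#### A.2.3 Proof of Lemma 4.3

It suffices to treat the indicator of one chamber. Write $x=z+s\xi/\|\xi\|^2$ with $z\in\xi^\perp$, so that $dx=dz\,ds/\|\xi\|$. For fixed $z$, the chamber is an interval $(s_0(z),s_1(z))$, and
$$K\int_{s_0}^{s_1}Ae^{\mathsf iKs}ds=\mathsf iA(z,s_0)e^{\mathsf iKs_0}-\mathsf iA(z,s_1)e^{\mathsf iKs_1}+\mathsf i\int_{s_0}^{s_1}\partial_sA\,e^{\mathsf iKs}ds.$$
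Infinite endpoints contribute nothing. After integration in $z$, the last term vanishes in the limit by the Riemann–Lebesgue lemma.

The endpoint amplitudes are bounded by $\int|\partial_sA|\,ds$, which is integrable in $z$. Each finite endpoint is a linear form in $z$ on each of finitely many pieces. Pieces with a nonzero form contribute $o(1)$, again by the Riemann–Lebesgue lemma. The other pieces lie in $\xi^\perp$ and give the stated limit. ∎

#### A.2.4 Proof of Lemma 4.4

Constants may depend on $p,\eta,L$. Put $R=n_R+1$, $\kappa=R/K\asymp R^{1/4}$, $a_k=\langle e,r_k\rangle$, $\delta_{kk'}=\|r_k-r_{k'}\|$ and $\phi^+=(1,\phi)$. By (3.1),
$$Kn_S\Omega_n=o(n),\qquad\kappa^2\sum_{k,k'}\min\Big\{1,\frac1{K\delta_{kk'}}\Big\}\le C\kappa^3n_S\Omega_n=o(n).\tag{A.8}$$

**Step I: smoothing the rays.** Let $\mu$ be the counting measure of the grid. Form $\widetilde\mu$ by replacing the points $jr_k/R$ on each ray by $R$ times length measure on the segment $\{sr_k:1/(2R)\le s\le1-1/(2R)\}$. The mass of $[0,s]r_k$ under $\mu-\widetilde\mu$ is
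$$d(s)=\tfrac12-(Rs-\lfloor Rs\rfloor)$$
on this segment, and $d(s)=0$ elsewhere. The function $d$ has a primitive bounded by $1/R$. Define
$$D(x)=\sum_k\operatorname{sgn}(a_k)\,d(x/a_k)\,\phi^+(xr_k/a_k).$$
For almost every $x$, its first coordinate is $(\mu-\widetilde\mu)\{u:\langle e,u\rangle\le x\}$.

For $|x|>1/(2R)$, the image of $\phi^+\widetilde\mu/n$ under $\langle e,\cdot\rangle$ has density
$$\rho_n(x)=\frac Rn\sum_k|a_k|^{-1}\phi^+(xr_k/a_k),$$
where the sum is over segments meeting the hyperplane at level $x$. For fixed $e$, weak convergence of the directions gives
$$\rho_n(x)\to\rho(x)\big(1,E[\phi(U)\mid\langle e,U\rangle=x]\big)\tag{A.9}$$
locally uniformly on $0<|x|<1$. Here $\rho>0$ is the density of $\langle e,U\rangle$.

Let $\zeta'$ be an extra independent uniform variable. For a block endpoint $t$, put $\widehat t=(\#\{i:T_i<t\}+\zeta')/(n+1)$. Let $x(t)$ be the $\widehat t$-quantile of $\langle e,\cdot\rangle$ under $\widetilde\mu/n$. These levels attach a slab to each block and to each active interval.

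With probability tending to one, $\max_t|\widehat t-t|$ is small and every $I_j$ contains at most $2n/K$ observations. By (A.9), there is therefore an event $\mathcal E$, of probability tending to one, on which $c\le|x(t)|\le1-c$ for all endpoints and all slabs have width at most $C/K$.

On $\mathcal E$, let $x_j$ be the boundary level of the slab of $I_j$ that is farther from zero. Define $\phi_j$ by requiring $\rho_n(x_j)$ to be proportional to $(1,\phi_j)$. The first assertion follows from (A.9).

**Step II: the error in one block.** Work on $\mathcal E$, and let $B\subset I_j$ have levels $x'\le x$. Comparing ray by ray gives
$$\int_{x'<\langle e,u\rangle\le x}\phi^+d\mu=n(x-x')\rho_n(x_j)+D(x)-D(x')+\sum_k\int\phi^+d\omega_k.\tag{A.10}$$
The signed measure $\omega_k$ has total variation at most $C\kappa$. It is carried by the part of ray $k$ in the slab of $I_j$, which has length at most $C/K$ and distance at least $c$ from the origin. Its total mass is zero unless segment $k$ ends in that slab.

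The left side of (A.10) differs from $(N_B,\Phi_B)$ by at most $C(1+\|D(x)\|+\|D(x')\|)$. The first term on the right is a multiple of $(1,\phi_j)$. Hence
$$\|\Phi_B-N_B\phi_j\|\le C\Big(1+\|D(x)\|+\|D(x')\|+\Big\|\sum_k\int\phi^+d\omega_k\Big\|\Big).\tag{A.11}$$

**Step III: the terms $D$.** Block endpoints have intensity at most $KL\,dt$. If $t$ is uniform, so is $\widehat t$. The first coordinate of $\rho_n$ is at most $2/c$ for $|x|\ge c$. Therefore
$$E\Big[1_{\mathcal E}\sum_t\|D(x(t))\|^2\Big]\le CK\,E_e\int_{|x|\ge c}\|D(x)\|^2dx.\tag{A.12}$$
On this range all nonzero terms of $D$ have $\operatorname{sgn}(a_k)=\operatorname{sgn}(x)$ and $x/a_k\ge c$. Drop the signs, replace $d$ by $d\,1_{[c,1]}$, extend the integral to all $x$, and expand the square. Each $(k,k')$ term is at most $C$ in absolute value.

By Crofton's formula, the hyperplanes meeting both $[0,s]r_k$ and $[0,s']r_{k'}$ have measure proportional to $s+s'-\|sr_k-s'r_{k'}\|$. For $k\ne k'$, the two intersection points thus have joint density proportional to
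$$\varrho(s,s')=-\partial_s\partial_{s'}\|sr_k-s'r_{k'}\|=\frac{ss'(1-\langle r_k,r_{k'}\rangle^2)}{\{(s-s')^2+ss'\delta_{kk'}^2\}^{3/2}}.$$
On $[c,1]^2$, both the supremum of $\varrho$ and its total variation in $s$ are at most $C/\delta_{kk'}$. The kernel $\langle\phi^+(u),\phi^+(u')\rangle$ is bounded and Lipschitz. Integration by parts against the primitive of $d$ now bounds the $(k,k')$ term by $C/(R\delta_{kk'})$. So (A.12) is at most $CKn_S\Omega_n=o(n)$.

**Step IV: the terms $\omega_k$.** If $\omega_k$ and $\omega_{k'}$ have mass zero, then
$$\Big\langle\int\phi^+d\omega_k,\int\phi^+d\omega_{k'}\Big\rangle=-\iint\|u-u'\|\,d\omega_k\,d\omega_{k'}.$$
We may replace the integrand by its mixed difference from fixed points of the two supports. That difference is at most $C/K$ by the triangle inequality, and at most $C/(K^2\delta_{kk'})$ by the bound on $\varrho$. The inner product is thus at most $C\kappa^2K^{-1}\min\{1,1/(K\delta_{kk'})\}$ in absolute value. Summing over $k,k'$ and at most $KL$ blocks gives $o(n)$, by (A.8).

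Finally, let $M_j$ segments end in the slab of $I_j$. Their contribution to (A.11) is at most $C\kappa M_j$. Two segments ending in the same slab satisfy $|a_k-a_{k'}|\le C/K$. For uniform $e$, this has probability at most $C\min\{1,1/(K\delta_{kk'})\}$. Hence $E[1_{\mathcal E}\kappa^2\sum_jM_j^2]=o(n)$, again by (A.8).

Since $K=o(n)$, squaring (A.11) and summing over blocks proves the second assertion. ∎
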